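# Sample-Path Monotonicity of Online Energy Budgeting

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data center can cap its long-term energy use by pricing energy through a deficit queue, as in the eBud algorithm of Islam, Ren and Quan. Its control parameter $V$ is tuned in the expectation that a larger $V$ gives a lower cost. The usual analysis shows this for the performance *bounds*. We ask whether it holds for the runs themselves, on an arbitrary trace. With one budget, per-slot deficits in $[-a,b]$ and a bounded queue, raising $V$ to $V'$ increases the long-run average cost by at most $2ab/V'$, and this constant is sharp. With two or more budgets, the worst increase over bounded, strictly feasible traces has order $\min\{1,1/(V'-V)\}$, for integer $V\ge4$ and $V'\le 2V$. A time-sharing variant that uses the end-of-slot queue has a cost that is exactly monotone in $V$. For this variant we find all pairs, within a class of smooth strictly convex Lyapunov functions, in which one never costs more than the other. With two or more budgets, the only nontrivial pairs are a weighted sum of squares taken at two values of $V$.**

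## I. Introduction

An energy cap couples a data center's decisions over weeks or months, while workloads and electricity prices are known only minutes ahead. Islam, Ren and Quan [1] address this with eBud, an instance of the drift-plus-penalty method [2]. In each slot, eBud minimizes $V$ times the operational cost plus the energy weighted by a deficit queue. The operator finds $V$ by trial and error, raising it when the cost is high and energy is left over. The simulations in [1, Fig. 3] support this advice: as $V$ grows, the cost falls and the deficit rises.

The theory does not explain these curves. It gives an upper bound on the cost that decreases with $V$, but two runs can lie in either order below their bounds. Nor can the runs be compared slot by slot. A run with a larger $V$ builds a longer queue, and it may still be saving energy when the other run has already repaid its deficit. To our knowledge, whether a larger $V$ lowers the cost on a given trace has not been studied.

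In this paper, we compare the two runs directly, with no statistical assumptions. Throughout, $V$ is constant between queue resets and, as in [1], there are no toggling costs. For one budget, cost and energy are monotone up to sharp error terms, which are proportional to a measure of the granularity of the speed settings (Theorem 1). A second budget, such as a water cap, changes the answer: a tiny increase of an arbitrarily large $V$ can cost a constant per slot (Theorem 2).

We then ask which Lyapunov controllers can be ranked on every trace, within the class defined in Section II (Theorem 3). With one budget, the flatter price curve always wins. With several budgets, two different controllers can be ranked only if they are the standard quadratic one at two values of $V$. This classification is exact for an implicit, time-sharing variant of eBud, and it holds for eBud itself in the limit of slowly varying prices.

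Sections II and III give the model and the question. Section IV states the results, and Section V works through examples. Section VI discusses related work, and Section VII concludes. The proofs are in the Appendix.

## II. Model

Time is slotted, and a budgeting period of $K$ slots is divided into frames of $T$ slots. There are $m\ge1$ budgets, collected in a vector $Z$. The setting of [1] is $m=1$.

### A. Data Center

In each slot, the operator observes the workloads and the electricity price, and then selects server speeds and CPU shares for the virtual machines (VMs). A decision has a cost $g$ (electricity plus weighted delay) and a consumption vector $p$. We call $y=p-Z/K$ its *deficit*.

The available pairs $(g,y)$ form a nonempty compact set $\mathcal M_t\subset\mathbb R\times\mathbb R^m$, called the *menu* of slot $t$. Menus need not be convex, and they do not depend on earlier decisions. A *trace* is any sequence of menus.

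### B. Deficit Queue

The queue starts each frame at zero and evolves coordinatewise as
$$q(t+1)=[q(t)+y(t)]^+. \tag{1}$$
In slot $t$, eBud minimizes $Vg+q(t)\cdot y$ over $\mathcal M_t$. In other words, it charges the *price* $q(t)/V$ for consumption. Here and below, ties go to the lexicographically smallest $y$.

### C. Price Rules

To cover other Lyapunov functions, we call $\pi=\nabla F$ a *price rule* if:

- $F:\mathbb R_+^m\to\mathbb R$ is strictly convex and $C^1$;
- $\pi$ is a homeomorphism of $\mathbb R_+^m$ onto itself, and $\pi_i(q)=0$ exactly when $q_i=0$;
- for $m\ge2$, $F$ is $C^3$ with positive definite Hessian on the open orthant.

Examples are $\pi_i(q)=q_i^\alpha/V$ with $\alpha>0$, and $\pi_i(q)=(e^{q_i}-1)/V$. We write $\tau=\pi^{-1}$, so $\tau(\mu)$ is the queue at which the price is $\mu$.

The algorithm eBud($\pi$) minimizes $g+\mu(t)\cdot y$, where $\mu(t)=\pi(q(t))$. Plain eBud has $\pi(q)=q/V$.

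## III. Problem Formulation

We run two controllers on the same trace. Primes mark the second run and never denote derivatives. The total cost and total deficit of a frame are
$$C=\sum_{t=0}^{T-1}g(t),\qquad E=\sum_{t=0}^{T-1}y(t).$$
The question is whether $V<V'$ implies $C'\le C$ and, for one budget, $E'\ge E$.

It suffices to study one frame of arbitrary length. Because of the resets, the per-frame bounds add up for any two schedules with $V_r\le V'_r$ in every frame $r$. To describe long frames, we define the *excess* of an infinite trace as
$$\limsup_{T\to\infty}\,(C'-C)/T .$$

Some statements use the following boundedness and strict feasibility condition.

*Regularity:* For $B\ge1$, a trace is *$B$-regular* if every menu lies in $[-B,B]^{1+m}$ and contains a decision with $y_i\le-1/B$ for all $i$.

For one budget, let $y_t(\mu)$ be the deficit chosen from $\mathcal M_t$ at price $\mu$. The *overshoot* of $\pi$ on the trace is
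$$h=\max_{t<T}\ \sup_{0\le q\le\tilde q}\big\{\,[q+y_t(\pi(q))]-[\tilde q+y_t(\pi(\tilde q))]\,\big\}. \tag{2}$$
It measures how far a shorter queue can jump past a longer one in a single slot. If all deficits lie in $[-a,b]$, then $0\le h\le a+b$. If every menu is the graph of a $\kappa$-strongly convex function of $y$ on an interval, then $y_t$ is $(1/\kappa)$-Lipschitz, and plain eBud has $h=0$ whenever $V\ge1/\kappa$.

## IV. Monotone Energy Budgeting

### A. iBud

Overshoot arises because eBud prices a whole slot at the queue length found at its start. The classical remedy is an implicit step [8], [9]. We call the resulting variant iBud.

**Algorithm 1** iBud($\pi$)

1. Observe $\mathcal M_t$.
2. Choose $(g,y)$ in the convex hull of $\mathcal M_t$ to minimize $g+F([q(t)+y]^+)$.
3. Implement this point by time-sharing, and update the queue by (1).

For $\pi(q)=q/V$, every $(g^*,y^*)\in\mathcal M_t$ satisfies
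$$Vg(t)+\tfrac12|q(t+1)|^2\le Vg^*+\tfrac12|q(t)+y^*|^2 .$$
Thus iBud keeps the one-slot inequality on which the usual lookahead analysis [2] rests.

### B. Performance analysis

We begin with eBud and one budget. The hypothesis below holds for plain eBud with $V\le V'$, where $\tau'(\mu)-\tau(\mu)=(V'-V)\mu$.

**Theorem 1.** *Let $m=1$, let $\tau'-\tau$ be nondecreasing, and let $h$ be the overshoot of $\pi$. The following statements hold for eBud($\pi$) and eBud($\pi'$).*

*a. On every trace, $E'\ge E-hN'$. Here $N'$ counts the busy periods of the second queue, that is, the slots with $q'(t)=0<q'(t+1)$.*

*b. On every trace,*
$$C'\le C+2h\sum_{t=0}^{T-1}[\mu'(t+1)-\mu'(t)]^+ . \tag{3}$$
*In particular, for plain eBud with $V<V'$ and deficits in $[-a,b]$, where $a,b>0$,*
$$\frac{C'-C}{T}\le\frac{2ab}{V'}+\frac{2b\,q'(T)}{V'T}. \tag{4}$$

*c. Both bounds are sharp for plain eBud. Fix $a,b,V',\varepsilon>0$. For a suitable $V<V'$, some trace has excess above $2ab/V'-\varepsilon$. For every $V<V'$, some trace makes $E-E'$ grow by more than $a+b-\varepsilon$ per busy period. These traces are eventually periodic, with deficits in $[-a,b]$ and bounded queues.*

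When $h=0$, cost and energy are therefore exactly monotone on every trace. Note also that the leading term of (4) does not grow with $T$, whereas the per-slot gap to the $T$-step lookahead benchmark in [1, Theorem 1] has order $T/V$.

**Theorem 2.** *The following statements hold for plain eBud with $V<V'$.*

*a. For every $m$ and every trace,*
$$2(V'-V)(C'-C)+|q'(T)-q(T)|^2\le\sum_{t=0}^{T-1}|y'(t)-y(t)|^2. \tag{5}$$
*Hence a $B$-regular trace has excess at most $\min\{2B,\ 2mB^2/(V'-V)\}$.*

*b. For every $m\ge2$, every integer $V\ge4$ and every $V'\in(V,2V]$, some $100$-regular trace has excess at least $\frac12\min\{1,1/(V'-V)\}$.*

On regular traces, moving from $V$ to $V+1$ thus costs $O(1/V)$ per slot with one budget. With two budgets it can cost $1/2$ per slot, however large $V$ is. The trace that achieves this depends on $V$ and $V'$ and requires a long frame.

Our main result identifies all comparable pairs of controllers.

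**Theorem 3.** *For price rules $\pi$ and $\pi'$, the following statements are equivalent.*

*a. On every trace and for every $T$, iBud($\pi'$) costs at most as much as iBud($\pi$).*

*b. For every $B\ge1$, the supremum over $B$-regular traces of the excess of eBud($\pi'(\cdot/n)$) over eBud($\pi(\cdot/n)$) tends to zero as $n\to\infty$.*

*c. If $m=1$, then $\tau'-\tau$ is nondecreasing. If $m\ge2$, then either $\pi'=\pi$, or*
$$\pi(q)=Aq/V,\qquad \pi'(q)=Aq/V',$$
*where $V<V'$ and $A$ is diagonal with positive diagonal entries.*

*When $m=1$ and these statements hold, the two iBud runs also satisfy $E'\ge E$.*

Statement b shows that the classification does not depend on time-sharing or on large steps. When c fails, ordinary eBud loses a fixed amount per slot on some regular traces, however slowly its prices move.

**Corollary 1.** *Fix a price rule $\pi=\nabla F$. The cost of iBud($\pi/V$) is nonincreasing in $V$ on every trace if and only if $\log\pi$ is concave (for $m=1$), or $F$ is a weighted sum of squares plus a constant (for $m\ge2$).*

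*Proof.* The inverse of $\pi/V$ is $\mu\mapsto\tau(V\mu)$. For $m=1$, condition c for all $V<V'$ says that the continuous function $s\mapsto\tau(e^s)$ has nondecreasing increments. This means that it is convex, or equivalently that its inverse $\log\pi$ is concave. For $m\ge2$, apply c and note that $\pi/V\ne\pi/V'$. ∎

Exponential and power-law Lyapunov functions therefore give monotone tuning with one budget. With two budgets, only the quadratic one does.

### C. Tuning in existing systems

The experiments in [1] choose $V$ so that the final deficit is zero. For one budget and plain iBud, our results justify this choice. On a given trace, the values of $V$ that meet the cap form an initial interval, on which the cost is nonincreasing. The best value can therefore be approached by bisection. The same holds for eBud on any range of $V$ where $h=0$. Otherwise, Theorem 1 bounds the error in each comparison.

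## V. Case Studies

The examples below are computed exactly.

### A. Discrete speeds

Consider the model of [1] with one VM of arrival rate 1. Its server has speeds $x=2$ and $x=3$, which use 1 and 3 energy units. Let $Z/K=2$, and let the weighted M/G/1/PS delay cost be $\beta/(x-1)$ with $\beta=4$. At electricity price $w$, eBud runs fast exactly when $q/V<1-w$.

Let $w$ alternate between 0.55 and 0.45, starting at 0.55. For both $V=4$ and $V=5$, the queue equals 2 after two slots. The following pattern then repeats.

| | $w=0.55$ | $w=0.45$ | Energy | Cost |
|---|---|---|---|---|
| $V=4$ | slow | fast | 4 | 7.9 |
| $V=5$ | fast | slow | 4 | 8.1 |

The larger $V$ buys the same energy at the worse time in every period.

The traces of Theorem 1c also occur in the model of [1], up to dominated decisions and a cost constant in each slot. They use finitely many menus with one or two points. Provide one server for each menu, with one or two speeds and the required energy values, and let the exogenous placement put the VM on that server. The cost difference between the two speeds is $w(y_{\rm fast}-y_{\rm slow})-\beta/2$. For large $\beta$, a positive $w$ gives it the required value.

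### B. Components of the cost

In [1, Fig. 3], the electricity cost rises with $V$ and the delay cost falls. Neither trend is general, even for iBud. Take menus $g=-vy$ with a wide range of $y$, and let $v$ alternate between 2 and 1. Plain iBud ends each slot at $q=Vv$. In each period it thus moves $V$ units of energy from the slot with $v=1$ to the slot with $v=2$.

Let the electricity price be 3 when $v=1$, and 1 when $v=2$. Up to constants, a period then has total cost $-V$, electricity cost $-2V$, and delay cost $+V$.

### C. Impact of resets

On the same trace, use $2V$ in the slots with $v=1$ and $V$ in the others, without resetting the queue. The queue stays at $2V$, and the whole saving of $V$ per period is lost. Hence a pointwise larger schedule can be worse if the queue is carried over. The resets in [1] remove this failure.

## VI. Related Work

**Online budget management.** The tradeoff between an $O(1/V)$ cost gap and an $O(V)$ queue, and the lookahead analysis used in [1], are developed in [2]. Huang and Neely [3] relate $q/V$ to a Lagrange multiplier. General price rules are closely related to dual mirror descent [4]. Recent work gives regret bounds against spending plans [5] and windowed benchmarks [6], and optimal bounds against pacing experts [7]. These results bound an algorithm's distance from a benchmark. They do not order two tunings on one trace.

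**Comparing two runs.** The one-slot exchange inequality (6) is the classical argument for Lagrange multipliers [10]. The implicit step is the method of multipliers [8], known in online learning as an implicit update [9]. Nonexpansiveness and sensitivity of a fixed Max-Weight policy are studied in [11], and our inequality (5) extends the nonexpansiveness calculation to two values of $V$. Balseiro et al. [12] couple two pacing runs that have different spending targets. Closest in spirit, Abdelraouf and Shamma [13] study performance dominance between continuous-time learning dynamics, including monotonicity in the gain under sinusoidal payoffs. Their model has no budgets. We know of no earlier form of the sharp bounds in Theorems 1 and 2b, or of the classification in Theorem 3.

**Monotonicity and anomalies.** Monotonicity in policy parameters has been proved for admission thresholds [14] and bandwidth sharing [15]. Our question is analogous to Belady's paging anomaly [16] and the stack algorithms that avoid it [17]. The condition that $\tau'-\tau$ be nondecreasing is the dispersive order [18], applied to price curves in place of distribution functions.

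## VII. Conclusion

We studied whether raising the control parameter of a deficit-queue controller lowers its cost on a given trace. With one budget it does, up to a sharp term caused by overshoot. With two budgets, a small increase can cost a constant per slot. An implicit step with time-sharing restores exact monotonicity of the cost. Among the price rules considered here, it does so for several budgets only when the Lyapunov function is a weighted sum of squares.

## Appendix

### A. Preliminaries

We omit the slot index and mark next-slot values by a subscript $+$. Put
$$d=q'-q,\qquad \delta=y'-y,\qquad D=\tau'-\tau .$$
If two decisions are optimal in the same set at prices $\mu$ and $\mu'$, then
$$-\mu\cdot\delta\ \le\ g'-g\ \le\ -\mu'\cdot\delta . \tag{6}$$
In particular, $(\mu'-\mu)\cdot\delta\le0$, so $y_t(\mu)$ is nonincreasing when $m=1$. Also for $m=1$, (1) gives
$$q'_+>0\ \Longrightarrow\ d_+\le d+\delta. \tag{7}$$

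Our lower bounds for eBud use two kinds of slots. A *forced* slot has the menu $\{(0,y)\}$. A *steering* slot is available for any $y,y'$ with $(\mu-\mu')\cdot\delta>0$. Its menu is
$$\{(0,y),\ (-\mu'\cdot\delta-\epsilon,\ y')\},\qquad 0<\epsilon<(\mu-\mu')\cdot\delta .$$
The first run strictly prefers $y$, and the second strictly prefers $y'$. The slot adds $-\mu'\cdot\delta-\epsilon$ to $C'-C$, with $\epsilon$ as small as we wish.

### B. Proof of Theorem 1

Since $D(0)=0$, we have $D\ge0$. Let
$$u=\tau(\mu')-q=d-D(\mu').$$
Then $y=y_t(\pi(q))$ and $y'=y_t(\pi(q+u))$. Monotonicity of $y_t$ and (2) give
$$u\ge0\ \Rightarrow\ -h\le u+\delta\le u,\qquad u\le0\ \Rightarrow\ u\le u+\delta\le h. \tag{8}$$

*Part a.* Suppose $d\ge-h$. If $u\le0$, then $\delta\ge0$. If $u\ge0$, then $d+\delta=D(\mu')+u+\delta\ge-h$. In both cases $d+\delta\ge-h$, and so $d_+\ge\min\{d+\delta,0\}\ge-h$. By induction, $d+\delta\ge-h$ in every slot.

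A busy period starts at a slot $s$ with $q'(s)=0<q'(s+1)$. It ends at the first later slot $e$ with $q'(e+1)=0$, or at $e=T-1$ if there is none. By (7) and $d(s)\le0$,
$$\sum_{t=s}^{e}\delta(t)\ge d(e)+\delta(e)-d(s)\ge-h.$$
Every slot outside the busy periods has $q'=0$, hence $u\le0$ and $\delta\ge0$. Summing proves part a.

*Part b.* Let $H(\nu)=\int_0^\nu D(s)\,ds$, which is convex and nonnegative. Let $\bar\nu$ exceed all prices up to time $T$, and define
$$W(x,\mu)=\max_{0\le\nu\le\bar\nu}\{\nu x-H(\nu)-h|\nu-\mu|\}. \tag{9}$$
This function is nondecreasing in $x$ and $h$-Lipschitz in $\mu$. Moreover, $W(x,\mu)\ge-h\mu$, and $W(x,0)=0$ for $x\le0$.

Fix a slot, and consider
$$\phi(v)=\max_{0\le\nu\le\bar\nu}\Big\{(\nu-\mu')v-h|\nu-\mu'|-\big[H(\nu)-H(\mu')-D(\mu')(\nu-\mu')\big]\Big\}.$$
The square bracket is nonnegative and vanishes at $\nu=\mu'$. Hence $\phi$ is convex, nonnegative, and zero on $[-h,h]$. By (8), $\phi(u+\delta)\le\phi(u)$. Since
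$$W(x,\mu')=\mu'x-H(\mu')+\phi\big(x-D(\mu')\big),$$
we obtain from (6) that
$$W(d+\delta,\mu')-W(d,\mu')\le\mu'\delta\le g-g'.$$

Next, $W(d_+,\mu'_+)\le W(d+\delta,\mu'_+)$. If $q'_+>0$, this follows from (7). Otherwise $\mu'_+=0$ and $d_+\le0$, so the left side is zero and the right side is nonnegative. The Lipschitz property now yields
$$g'-g+W(d_+,\mu'_+)-W(d,\mu')\le h|\mu'_+-\mu'|.$$
Summing over the frame gives
$$C'-C\le h\Big(\sum_{t<T}|\mu'(t+1)-\mu'(t)|+\mu'(T)\Big).$$
This is (3), because $\mu'(0)=0$.

For (4), each increment $x$ of $q'$ lies in $[-a,b]$, where $[x]^+\le b(x+a)/(a+b)$. Sum this inequality and use $h\le a+b$.

*Part c.* Put $P=a+b$, and take $0<\eta<P/2$ and $Q>6P$. Choose $V<V'$ so that $\sigma=1-V/V'$ satisfies $\sigma(Q+2P)<\eta$. The sign of $\mu'-\mu$ is that of $d-\sigma q'$. While $0<q'\le Q+2P$, we can therefore steer $d$ upward when $d\le0$, and downward when $d\ge\eta$. Any step of size at most $P$ is a difference of two deficits in $[-a,b]$.

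Force both queues to $4P$, and steer $d$ to $P-\eta$. Then repeat the following cycle.

1. Force $q'$ up to $Q$.
2. Steer $d$ to $\eta$, and then to $\eta-P$.
3. Force $q'$ down to $4P$.
4. Steer $d$ to $-\eta$, and then to $P-\eta$.

Throughout, $q'\in[2P,Q+2P]$ and $q>0$. A cycle needs at most $Q(1/a+1/b)+6$ slots. The decisions in step 2 are made with $q'\ge Q-P$, and those in step 4 with $q'\le5P$. Apart from the $\epsilon$ terms, a cycle thus adds at least $2(P-\eta)(Q-6P)/V'$ to $C'-C$. As $Q\to\infty$ and $\eta\to0$, the resulting bound per slot tends to $2ab/V'$.

For the energy bound, take any $V<V'$ and a small $\eta>0$. Force both queues to $\eta$, so that $\mu>\mu'$. Steer with $(y,y')=(0,\eta V'/V)$, after which $\mu'>\mu$. Steer with $(y,y')=(b,-a)$, which empties the second queue. Finally, force the first queue to zero, and repeat. Each round contains one busy period and adds $P-\eta V'/V$ to $E-E'$. ∎

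### C. Proof of Theorem 2

*Part a.* Adding the inequalities $Vg+q\cdot y\le Vg'+q\cdot y'$ and $V'g'+q'\cdot y'\le V'g+q'\cdot y$ gives
$$(V'-V)(g'-g)+d\cdot\delta\le0. \tag{10}$$
By (1), $|d_+|^2\le|d|^2+2d\cdot\delta+|\delta|^2$. Combining the two and summing gives (5). On a $B$-regular trace, $|\delta|^2\le4mB^2$ and $g'-g\le2B$.

*Part b.* We use two coordinates and keep any others at zero. Regard $\zeta=\mu-\mu'$ as a complex number. A slot with $y'=0$ and $y=V(\zeta_+-\zeta)$ keeps $\mu'$ fixed and moves $\zeta$ to $\zeta_+$, provided the queues stay positive. For $\zeta\neq0$, it is a valid steering slot exactly when $\operatorname{Re}(\zeta_+/\zeta)<1$. It adds $V\mu'\cdot(\zeta_+-\zeta)-\epsilon$ to $C'-C$.

Put
$$\ell=\min\Big\{1,\frac1{V'-V}\Big\},\qquad k=\frac{(V'-V)\ell}{V}\le\frac1V,\qquad \rho=(1+k)^{1/V}.$$
Let $\varphi$ be the angle $180^\circ/V$, which exceeds $3/V$ in radians. Then
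$$\rho\cos\varphi\le e^{1/V^2-\varphi^2/2}<1.$$
So one steering slot can multiply $\zeta$ by $\rho e^{i\varphi}$. A *half-turn* of $V$ such slots multiplies it by $-(1+k)$.

First use forced slots to reach $\mu'=(3,3)$, at which point $\zeta=(V'/V-1)(3,3)\ne0$. Shrink $\zeta$ radially in small steps until $|\zeta|\le1$. Apply factors $re^{i\varphi}$ with $1\le r\le\rho$ until $|\zeta|=1+k$. Then rotate by angles of at most $\varphi$ until $\zeta=-(1+k)$. From here, repeat four phases of $V$ slots each.

1. Force $y=(V'\ell/V,0)$. This leads to $\mu'=(3+\ell,3)$ and $\zeta=-1$.
2. Make a half-turn to $\zeta=1+k$.
3. Force $y=(-V'\ell/V,0)$. This leads to $\mu'=(3,3)$ and $\zeta=1$.
4. Make a half-turn to $\zeta=-(1+k)$.

Apart from the $\epsilon$ terms, phases 2 and 4 add $V(3+\ell)(2+k)$ and $-3V(2+k)$ to $C'-C$. For small $\epsilon$, the total is at least $2V\ell$ in $4V$ slots.

In the whole construction, the two active queue coordinates of each run stay positive after the first slot. Prices have norm below 9, deficits have norm at most 5, and costs are at most 26 in absolute value. Add to every menu a decision with cost 100 and all deficits equal to $-1$. Neither run chooses it, and the trace becomes 100-regular. ∎

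### D. Proof of Theorem 3

**Lemma 1.** *A point $(g,y)$ is optimal in Algorithm 1 if and only if it is optimal in the convex hull of the menu at the fixed price $\mu_+=\pi([q+y]^+)$. All optimal points have the same cost and the same next queue.*

*Proof.* The function $x\mapsto F([x]^+)$ is convex, since $F$ is convex and nondecreasing. It is $C^1$ with gradient $\pi([x]^+)$, since $\pi_i$ vanishes on the face $q_i=0$. The first claim is then the first-order optimality condition. If two optimal points had different next queues, their midpoint would be strictly better, by monotonicity and strict convexity of $F$. Equal next queues force equal costs. ∎

Thus (6) holds for iBud with the prices $\mu_+$ and $\mu'_+$.

**c implies a, for $m=1$.** Let $W(x)$ be the function (9) with $h=0$. The concave function $\nu\mapsto\nu d_+-H(\nu)$ has slope
$$d_+-D(\mu'_+)=\tau(\mu'_+)-\tau(\mu_+)$$
at $\nu=\mu'_+$. It therefore has a maximizer $\nu\in[0,\bar\nu]$ that is at least, equal to, or at most $\mu'_+$, according as $\mu'_+$ is greater than, equal to, or less than $\mu_+$. By (6), $\nu\delta\le\mu'_+\delta$.

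If $q'_+=0$, then $\nu=0$. Otherwise (7) applies. In both cases,
$$W(d_+)-W(d)\le\nu(d_+-d)\le\nu\delta\le\mu'_+\delta\le g-g'.$$
Summing gives $C-C'\ge W(d(T))\ge0$.

For the energy, we first show that $d\ge0$ always. If $d\ge0>d_+$, the slope above is negative, so $\mu'_+<\mu_+$ and $\delta\ge0$. Then (1) gives $d_+\ge0$, a contradiction.

We claim that $\delta\ge d_+-d$. By (7), we may assume $q'_+=0$, and then $q_+=0$. Both prices vanish, so $g=g'$. Also $q+y'\le q'+y'\le0$, so $(g',y')$ is optimal for the first run too. The tie-breaking rule gives $\delta\ge0\ge d_+-d$. Summing the claim yields $E'-E\ge d(T)\ge0$.

**c implies a, for $m\ge2$.** If $\pi=\pi'$, the runs coincide. Otherwise, rescale the coordinates so that $A=I$. By Lemma 1, (10) holds with $d_+$ in place of $d$. Projection onto the orthant is firmly nonexpansive, so $|d_+|^2\le d_+\cdot(d+\delta)$. Hence $2d_+\cdot\delta\ge|d_+|^2-|d|^2$, and summing gives
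$$2(V'-V)(C'-C)+|d(T)|^2\le0 .$$

**c implies b.** For $m\ge2$, either the runs coincide or, after rescaling, Theorem 2a applies with parameters $nV$ and $nV'$.

For $m=1$, regularity forces $y'<0$ whenever $\mu'>2B^2$. So $q'/n$ stays in $[0,\tau'(2B^2)+B]$ and moves by at most $B/n$ per slot. By uniform continuity of $\pi'$, the price increments tend to zero uniformly. The scaled rules have inverses $n\tau$ and $n\tau'$, so (3) applies with $h\le2B$ and proves b.

**Each of a and b implies c.** For price vectors $\mu,\mu',\nu$ in the open orthant, put
$$\xi=\tau'(\mu')-\tau(\mu)-D(\nu),\qquad c=(\nu-\mu')\cdot\xi.$$
Call the triple *bad* if $(\mu-\mu')\cdot\xi\ge0$, $c>0$, and both $\tau'(\mu')-\xi$ and $\tau'(\nu)+\xi$ lie in the open orthant. The next two lemmas complete the proof.

**Lemma 2.** *If a bad triple exists, then both a and b fail.*

*Proof.* We first treat iBud. Given queues $(q,q')$ and target prices $(\lambda,\lambda')$, put $y=\tau(\lambda)-q$ and $y'=\tau'(\lambda')-q'$. Offer the menu $\{(0,y),(-\lambda'\cdot\delta,y')\}$. If $(\lambda-\lambda')\cdot\delta\ge0$, Lemma 1 shows that both runs reach their targets, and that $g'-g=-\lambda'\cdot\delta$.

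The target $(\nu,\nu)$ is always allowed. From there, the target $(\mu,\mu')$ is allowed, with $\delta=\xi$. Alternating between these two targets adds $c$ to $C'-C$ every two slots. Hence a fails.

For eBud, we track the scaled state $(q,q')/n$. For $0\le s\le1$, define
$$X(s)=\big(\tau(\mu),\ \tau'(\mu')-(1-s)\xi\big),\qquad Y(s)=\big(\tau(\nu),\ \tau'(\nu)+s\xi\big).$$
Both components of $X(s)-Y(s)$ equal $\tau(\mu)-\tau(\nu)$. So $n$ forced slots lead from either state to the other.

By strict convexity, we can choose $\theta_1$ and $\theta_2$ with
$$\pi'\big(\tau'(\mu')-\xi/3\big)\cdot\xi<\theta_1<\mu'\cdot\xi<\nu\cdot\xi<\theta_2<\pi'\big(\tau'(\nu)+\xi/3\big)\cdot\xi .$$
At $X(s)$ with $s\le2/3$, offer $\{(0,0),\frac13(-\theta_1,\xi)\}$. At $Y(s)$ with $s\ge1/3$, offer $\{(0,0),\frac13(\theta_2,-\xi)\}$. In both cases the first run strictly prefers $(0,0)$, and the second strictly prefers the other decision. The first menu raises $s$ by $1/(3n)$, and the second lowers it by the same amount.

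From $Y(0)$ we can thus pass through $X(0)$ to $X(2/3)$, and then repeat the cycle
$$X(2/3)\to Y(2/3)\to Y(1/3)\to X(1/3)\to X(2/3).$$
A cycle takes $4n$ slots and adds $n(\theta_2-\theta_1)/3$ to $C'-C$. The excess is therefore greater than $c/12$. All preferences are strict on a compact set of interior states, and all moves are translations. So the same trace works from every state in a neighborhood of $Y(0)$ that does not depend on $n$.

It remains to reach this neighborhood from empty queues. Repeatedly offer $\{(-\nu\cdot y,y):y\in\{-1,1\}^m\}$. With $x=q/n$ and $\Phi(x)=F(x)-\nu\cdot x$, the first run satisfies
$$\Phi(x_+)\le F([x+y/n]^+)-\nu\cdot(x+y/n)=\Phi(x)-\tfrac1n\|\pi(x)-\nu\|_1+o(1/n),$$
uniformly on compact sets. The function $\Phi$ is strictly convex with minimizer $\tau(\nu)$, so its sublevel sets are compact and shrink to that point. For any given neighborhood of $\tau(\nu)$ and all large $n$, the run thus enters the neighborhood and eventually stays in it. The same argument applies to the second run.

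All menus and prices in this construction are bounded independently of $n$. Adding a sufficiently expensive decision with all deficits equal to $-1$ therefore makes the trace $B$-regular for a fixed $B$, without changing either run. Hence b fails. ∎

**Lemma 3.** *If no bad triple exists, then c holds.*

*Proof.* Take $\mu=\mu'$, so that $\xi=D(\mu')-D(\nu)$. On any compact subset of the open orthant, the two positivity conditions hold once $\mu'$ and $\nu$ are close enough. For such pairs,
$$(\mu'-\nu)\cdot\big(D(\mu')-D(\nu)\big)\ge0. \tag{11}$$
Subdividing segments and using continuity extends (11) to all pairs. This settles the case $m=1$.

Let $m\ge2$. We claim that, for interior prices,
$$\tau(\mu)-\tau(\mu')=D(\mu')-D(\nu)\ \Longrightarrow\ \mu-\mu'\text{ and }\nu-\mu'\text{ are linearly dependent.} \tag{12}$$
Otherwise, some vector $e$ has a positive inner product with both. Replace $\mu$ by $\pi(\tau(\mu)-\epsilon e)$. This changes $\xi$ from $0$ to $\epsilon e$, and gives a bad triple for small $\epsilon>0$.

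*Step 1: the two inverse rules are proportional.* By the inverse function theorem, $\tau$ and $D$ are $C^2$ on the open orthant. Write $J_\tau$ and $J_D$ for their Jacobians. Fix $\mu'$ and $e\ne0$, set $\nu=\mu'-\epsilon e$, and define $\mu$ by the equation in (12). Then
$$\mu-\mu'=\epsilon J_\tau^{-1}J_D\,e+o(\epsilon).$$
By (12), every $e\neq0$ is an eigenvector of $J_\tau^{-1}J_D$. Hence $J_D=\gamma J_\tau$ for a scalar $C^1$ function $\gamma$.

Equality of mixed partial derivatives gives $(\partial_k\gamma)\,\partial_j\tau=(\partial_j\gamma)\,\partial_k\tau$. For $j\ne k$, the columns $\partial_j\tau$ and $\partial_k\tau$ are linearly independent, so $\gamma$ is constant. Continuity at the origin gives $D=\gamma\tau$, and (11) gives $\gamma\ge0$. If $\gamma=0$, then $\pi'=\pi$. Assume from now on that $\gamma>0$.

*Step 2: $F$ is quadratic.* Fix an interior point $x$ and a vector $e\ne0$. For small $\epsilon$, the prices
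$$\mu=\pi(x+\gamma\epsilon e),\qquad\mu'=\pi(x),\qquad\nu=\pi(x-\epsilon e)$$
satisfy the equation in (12). With $M=\nabla^2F(x)$ and $S(e)=\nabla^3F(x)[e,e,\cdot]$, we have
$$\frac{\mu-\mu'}{\gamma\epsilon}=Me+\frac{\gamma\epsilon}{2}S(e)+o(\epsilon),\qquad \frac{\mu'-\nu}{\epsilon}=Me-\frac{\epsilon}{2}S(e)+o(\epsilon).$$
The exterior product of these two vectors is zero by (12). It also equals $-\frac{(1+\gamma)\epsilon}{2}\,Me\wedge S(e)+o(\epsilon)$. So $S(e)$ is a multiple of $Me$.

The cubic form $e\mapsto\nabla^3F(x)[e,e,e]$ has gradient $3S(e)$, which is therefore normal to the ellipsoid $e\cdot Me=1$ at every point. This ellipsoid is connected because $m\ge2$, so the form is constant on it. Being odd, the form is zero. Thus $\nabla^3F$ vanishes on the open orthant.

It follows that $\pi$ is affine. Since $\pi_i$ vanishes on the face $q_i=0$, we get $\pi(q)=Aq$ with $A$ diagonal and positive definite. Finally, $\tau'=(1+\gamma)\tau$ gives $\pi'(q)=Aq/(1+\gamma)$. ∎
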